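# A Necessary and Sufficient Condition for Benign C² Reformulation of Convex Regularized Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing each weight as a difference of two squares turns ℓ₁ regularized learning with a smooth convex loss into a smooth unconstrained problem whose second-order critical points are all global minimizers. In this paper, we determine exactly when such a reformulation exists. Let $R$ be a finite convex regularizer on $\mathbb R^J$, possibly restricted to a closed convex set. We prove that $R$ has an exact, proper $C^2$ reformulation with this property for all convex $C^2$ losses if and only if its subdifferentials are the solution sets of a linear matrix inequality whose coefficients depend continuously on the point. An inequality of size $s$ yields a reformulation in at most $s+5J+8$ variables. For semialgebraic $R$, the condition reduces to the subdifferentials being spectrahedra of bounded size. Continuity cannot be dropped in general, and $C^2$ cannot be replaced by $C^3$ even for semialgebraic $R$. The proof hides the singularities of $R$ in a self-similar critical set and then prescribes the Hessian on that set.

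**Keywords:** regularized learning, smooth reparametrization, strict saddle, spectrahedron

## 1 Introduction

Non-differentiable regularizers and convex constraints are the usual means of imposing structure on a learned model, whereas the simplest optimization methods are designed for smooth unconstrained problems. Cai, Sun, Cheng, Li and Goodison [4] bridged this gap for the ℓ₁ norm. They substituted $w_j=v_j^2-v_{J+j}^2$ and replaced $\|w\|_1$ by $\sum_jv_j^2$. The new objective is not convex, but for a smooth convex loss, each of its critical points with positive semidefinite Hessian is a global minimizer. It is natural to ask which other problems can be treated in this way.

The work on this question falls into two categories. The first analyzes particular substitutions. These include Hadamard products for sparse and group-sparse penalties [9, 11, 14], squared slack variables for smooth inequalities [5], and the Burer–Monteiro factorization for semidefinite programs [2, 3]. The arguments use the algebraic form of the problem, often together with a constraint qualification. The second category is general theory. Levin, Kileel and Boumal [12], whose work is the closest to ours, characterize when a *given* parametrization sends second-order critical points to stationary points. They also build parametrizations by fiber products when these are smooth manifolds, and they ask what can prevent a set from having a good parametrization. Existence questions have been studied extensively for convex lifts [7], but there the lifted problem keeps its conic constraints. None of these results decides whether an arbitrary convex regularizer has a good smooth reformulation.

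Our main contribution is a necessary and sufficient condition in the class $C^2$, for finite convex regularizers with closed convex constraints. The Hessian of a reformulation is affine in the gradient of a linear loss, so it describes each subdifferential by a linear matrix inequality. We show that these inequalities can be chosen to vary continuously with the weights. We then prove the converse: every continuous description gives rise to a reformulation, with only $O(J)$ variables beyond its size. No smoothness, homogeneity or nondegeneracy of the regularizer is needed. For example, every feasible set given by finitely many differentiable convex inequalities with a Slater point has such a reformulation.

The construction draws on Whitney's function that is not constant on a connected set of critical points [18] (see also [10]), on the coiling map of Smale's solenoid [16], and on variable-scale smoothing in the spirit of Whitney's extension theorem [17]. It settles existence and is not proposed as a practical solver.

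The remaining sections proceed as follows. Section 2 states the results and proves the obstructions. Section 3 gives the construction. Section 4 applies the criterion to examples, Section 5 treats non-convex regularizers and penalty-free parametrizations, and Section 6 concludes.

## 2 Benign Reformulations of Convex Regularized Problems

We consider the problem

$$\min_{w\in\mathbb R^J} f(w)+R(w),\qquad R=r+\iota_K. \tag{2.1}$$

Throughout, $r:\mathbb R^J\to\mathbb R$ is convex, $K$ is nonempty, closed and convex, and $\iota_K$ equals $0$ on $K$ and $+\infty$ elsewhere. For $w\in K$, the subdifferential $\partial R(w)=\partial r(w)+N_K(w)$ is nonempty, and its recession cone is the outer normal cone $N_K(w)$. We wish to replace (2.1) by

$$\min_{v\in\mathbb R^m}F(v)=f(\varphi(v))+\rho(v), \tag{2.2}$$

where $m\ge1$ and $(\varphi,\rho)$ does not depend on the loss $f$. A point $v$ is *second-order critical* if $\nabla F(v)=0$ and $\nabla^2F(v)\succeq0$.

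**DEFINITION 2.1. (BENIGN REFORMULATION)** *A $C^2$ map $(\varphi,\rho):\mathbb R^m\to K\times\mathbb R$ is a benign reformulation of $R$ if:*

1. *it is exact: $R(w)=\min\{\rho(v):\varphi(v)=w\}$ for every $w\in K$;*
2. *it is proper: $|\varphi(v)|+|\rho(v)|\to\infty$ as $|v|\to\infty$;*
3. *for every convex $C^2$ loss $f$, every second-order critical point of $F$ is a global minimizer.*

Properness ensures that $F$ has bounded sublevel sets whenever $f+R$ does. The substitution of [4] is a benign reformulation of the ℓ₁ norm.

**DEFINITION 2.2. (REPRESENTATION)** *A pencil of size $s\ge1$ is a tuple $A=(A_0,\dots,A_J)$ of real symmetric $s\times s$ matrices. We write*

$$A[y]=A_0-\sum_jy_jA_j,\qquad S(A)=\{y:A[y]\succeq0\},$$

*and call $S(A)$ a spectrahedron of size $s$. A representation of $\partial R$ is a family of pencils $A(w)$ of one size such that $S(A(w))=\partial R(w)$ for all $w\in K$.*

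The following theorem is our main result.

**THEOREM 2.1.** *The function $R=r+\iota_K$ has a benign reformulation if and only if $\partial R$ has a representation that is continuous on $K$. A continuous representation of size $s$ yields a benign reformulation in at most $s+5J+8$ variables.*

In the semialgebraic case the criterion becomes pointwise and the conclusion becomes quantitative.

**THEOREM 2.2.** *Let $r$ and $K$ be semialgebraic. Let $s$ be the least integer such that every $\partial R(w)$, $w\in K$, is a spectrahedron of size $s$, with $s=\infty$ if there is none.*

*(a) $R$ has a benign reformulation if and only if $s<\infty$. The least possible number $m$ of variables then satisfies*

$$s/3\le m\le (J+1)s+5J+8.$$

*(b) If $s<\infty$, some benign reformulation within this upper bound has locally Hölder second derivatives and the following property. If $f$ is convex and $C^2$, and $f+R$ has bounded sublevel sets, then for each sublevel set of $F$ there are $C,\gamma>0$ such that, on that set,*

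$$F(v)-\min F\le C\eta(v)^\gamma,\qquad \eta(v)=|\nabla F(v)|+\max\{0,-\lambda_{\min}(\nabla^2F(v))\}. \tag{2.3}$$

Both the continuity requirement and the smoothness class in Theorem 2.1 are sharp.

**THEOREM 2.3.** *Let $J=1$ and $K=\mathbb R$, so that every subdifferential is a spectrahedron of size two.*

*(a) If $q_1,q_2,\dots$ enumerates the rationals in $[0,1]$, then $R(w)=\sum_k2^{-k}|w-q_k|$ has no benign reformulation.*

*(b) For rational $\beta\in(0,\frac12)$, the function $R(w)=|w|+|w|^{1+\beta}$ has a benign reformulation. It has none whose second derivatives are locally $\alpha$-Hölder with $\alpha>2\beta$, and hence none of class $C^3$.*

Benign reformulations also carry a guarantee for gradient descent of the kind sought in [4]. For a $C^2$ objective and almost every constant step size, the initial points from which gradient descent converges to a strict saddle form a null set [13]. Thus, for a convex $C^2$ loss and almost every step size and initial point, the limit of gradient descent on (2.2), if it exists, is a global minimizer.

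We collect some tools before giving the proofs. A map on a closed set $P$ is *continuous in $n$ layers* if there are closed sets $P=P_0\supseteq\dots\supseteq P_n=\emptyset$ such that its restriction to each $P_i\setminus P_{i+1}$ is continuous. This property survives precomposition with a continuous map. We use the Tarski–Seidenberg theorem and the following standard facts.

- **(F1)** A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic equivalence relation has a semialgebraic set of representatives [6, Ch. 6].
- **(F2)** A semialgebraic map on a closed set of dimension $k$ is continuous in $k+1$ layers. Indeed, the closure of its set of discontinuities has dimension less than $k$ [6, Chs. 3–4].
- **(F3)** A continuous semialgebraic function on a closed set has a continuous semialgebraic extension to the ambient space [1, §2.6].
- **(F4)** Let $k_1,k_2$ be continuous semialgebraic functions on a compact set. If $k_1$ vanishes wherever $k_2$ does, then $|k_1|\le C|k_2|^\gamma$ for some $C,\gamma>0$ [1, §2.6].

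Passing to the affine hull of $K$ preserves reformulations. It also preserves representations, by restricting or projecting $y$ to the parallel subspace. After translating $w$ and adding a constant to $R$, we may therefore assume that the epigraph $E\subset\mathbb R^{J+1}$ of $R$ contains a ball of radius $c_0>0$ about the origin.

If $S(A)=\partial R(w)$, the outer normal cone of $E$ at $(w,t)$ is

$$N_E(w,t)=\Big\{(y,-\kappa):\ \kappa\ge0,\ \ \kappa(R(w)-t)\ge0,\ \ \kappa A_0-\sum_jy_jA_j\succeq0\Big\}. \tag{2.4}$$

For $\kappa>0$ this is the definition of a subgradient. For $\kappa=0$, both sides describe the recession cone of $S(A)$.

The first lemma reads a pencil off a reformulation, using the same second-order data that are examined in [12].

**LEMMA 2.1.** *Let $(\varphi,\rho)$ be a benign reformulation in $m$ variables, and let $Y=\{v:\rho(v)=R(\varphi(v))\}$. There is a continuous family of pencils $M(v)$ of size $3m$ such that $S(M(v))=\partial R(\varphi(v))$ for all $v\in Y$.*

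*Proof.* Put $F_y=\rho-y\cdot\varphi$, and let $M(v)[y]$ be the direct sum of $\nabla^2F_y(v)$, $\operatorname{Diag}\nabla F_y(v)$ and $-\operatorname{Diag}\nabla F_y(v)$. Then $y\in S(M(v))$ exactly when $v$ is second-order critical for $F_y$, hence exactly when $v$ minimizes $F_y$. For $v\in Y$, exactness makes this equivalent to $y\in\partial R(\varphi(v))$. ∎

**LEMMA 2.2.** *If $\partial R$ has a representation $A$ of size $s$ that is continuous in $n$ layers, then it has a continuous representation of size $ns$. The latter can be taken semialgebraic if $R$, $A$ and the layers are semialgebraic.*

*Proof.* Let $K=K_0\supseteq\dots\supseteq K_n=\emptyset$ define the layers, and fix $i$ with $K_i\ne\emptyset$. The family

$$\hat A(w)=\min\{1,\operatorname{dist}(w,K_{i+1})\}\,\frac{A(w)}{1+\|A(w)\|}$$

is bounded and continuous on $K_i$. Extend it to a bounded continuous family on $K$. Let $D(w)$ be the maximum of

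$$\max\Big\{0,\,-\lambda_{\min}\Big(\kappa\hat A_0(w)-\sum_jy_j\hat A_j(w)\Big)\Big\}$$

over unit vectors $(y,-\kappa)\in N_E(w,R(w))$. The function $D$ is bounded, and it vanishes on $K_i$ by (2.4). It is upper semicontinuous because $N_E$ has closed graph.

Put $\bar D=0$ on $K_i$, and elsewhere put

$$\bar D(w)=\sup_{w'\in K}D(w')\max\Big\{0,\,1-\frac{2|w-w'|}{\operatorname{dist}(w,K_i)}\Big\}.$$

Then $\bar D\ge D$, and $\bar D$ is locally Lipschitz off $K_i$. It is continuous at points of $K_i$ by the upper semicontinuity of $D$. Define

$$A^i(w)[y]=\hat A(w)[y]+c_0^{-1}\bar D(w)\,\big(y\cdot w-R(w)\big)I.$$

If $y\in\partial R(w)$, then $y\cdot w-R(w)\ge c_0|(y,-1)|$, since $E$ contains the ball of radius $c_0$. Hence $\partial R(w)\subseteq S(A^i(w))$ everywhere on $K$, with equality on $K_i\setminus K_{i+1}$. The direct sum of the $A^i$ is the required representation. By (F3), all the steps can be carried out semialgebraically. ∎

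We now prove the necessity in Theorem 2.1. The difficulty is that the pencils of Lemma 2.1 are indexed by $v$, and $\varphi$ need not have a continuous section.

*Proof.* [Theorem 2.1, necessity] On pencils of size $3m$, the relation $S(A)=S(A')$ is a semialgebraic equivalence relation. By (F1) there is a semialgebraic map $\pi$ such that $S(\pi(A))=S(A)$ and $\pi(A)$ depends only on $S(A)$. Thus

$$A(w)=\pi(M(v)),\qquad v\in Y,\quad \varphi(v)=w,$$

is a well-defined representation of $\partial R$.

By (F2), $\pi\circ M$ is continuous in layers $Y=Y_0\supseteq\dots\supseteq Y_n=\emptyset$. The restriction $\varphi|_Y$ is proper, so the sets $K_i=\varphi(Y_i)$ are closed. Suppose that $w_k\to w$ within $K_i\setminus K_{i+1}$, and choose $v_k\in Y_i$ above $w_k$. Every subsequence of $(v_k)$ has a further subsequence converging to some $v\in Y_i$ above $w$. None of these points lies in $Y_{i+1}$, so $A(w_k)\to A(w)$. Hence $A$ is continuous in $n$ layers, and Lemma 2.2 applies. ∎

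The sufficiency in Theorem 2.1 and part (b) of Theorem 2.2 are proved in Section 3. The remaining statements follow from what we have.

*Proof.* [Theorem 2.2(a)] Lemma 2.1 gives $s\le3m$. Conversely, if $s<\infty$, then (F1) gives a semialgebraic representation of size $s$. By (F2) and Lemma 2.2 there is a continuous semialgebraic representation of size $(J+1)s$. Now apply Theorem 2.1. ∎

*Proof.* [Theorem 2.3] (a) Suppose that $A$ is a continuous representation. The right derivative $R'_+(w)=\max S(A(w))$ is a semialgebraic function of $A(w)$, so it is continuous in layers $[0,1]=K_0\supseteq\dots\supseteq K_n=\emptyset$. Take the last $K_i$ that contains an interval. Then $K_i\setminus K_{i+1}$ contains an open interval on which $R'_+$ is continuous. This is impossible, since $R'_+$ jumps at every $q_k$.

(b) Existence follows from Theorem 2.2(a). Given any benign reformulation, choose $v$ with $\varphi(v)=\rho(v)=0$. Since $\rho\ge|\varphi|$, both gradients vanish at $v$. Put $B_0=\nabla^2\rho(v)$ and $B_1=\nabla^2\varphi(v)$. By the proof of Lemma 2.1, $B_0-yB_1\succeq0$ exactly when $|y|\le1$.

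It follows that $B_0\ne0$, that $\ker B_0\subseteq\ker B_1$, and that the maximum of $e^TB_1e/e^TB_0e$ over nonzero $e\perp\ker B_0$ is $1$. Let $e$ attain this maximum. Then $\varphi(v+te)$ is positive and of order $t^2$ for small $t\neq0$. If the second derivatives are $\alpha$-Hölder, then

$$c|t|^{2+2\beta}\le\varphi(v+te)^{1+\beta}\le(\rho-\varphi)(v+te)\le C|t|^{2+\alpha}.$$

Hence $\alpha\le2\beta$. ∎

## 3 Construction Details

The core of the construction is the following realization theorem, which does not require convexity.

**THEOREM 3.1.** *Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz. Let $A(x)=(A_0(x),\dots,A_d(x))$ be a continuous family of pencils of size $s$ such that $\nabla g(x)\in S(A(x))$ wherever $g$ is differentiable. After multiplying $A$ by a suitable positive continuous function, there are a proper $C^2$ map $(X,T):\mathbb R^{5d+s}\to\mathbb R^d\times\mathbb R$ and a closed set $Z$ such that:*

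1. *$T\ge g(X)$, with equality exactly on $Z$, and $X(Z)=\mathbb R^d$;*
2. *off $Z$, the derivative of $(X,T)$ is surjective;*
3. *on $Z$, this derivative vanishes, and for all $(\mu,\kappa)\in\mathbb R^d\times\mathbb R$,*

$$\nabla^2(\mu\cdot X+\kappa T)=0_{5d}\oplus2\Big(\kappa A_0(X)+\sum_j\mu_jA_j(X)\Big). \tag{3.1}$$

Below, $C$ and $c$ denote positive constants that may change from line to line.

### 3.1 A Flattening Change of Variables

We first build coordinates that vary so slowly near a closed set that smoothed Lipschitz functions become $C^2$ across it. Away from that set the coordinates are nondegenerate, so they create no critical points there.

**LEMMA 3.1.** *There is a continuous map $H=(a,u):\mathbb R^{5d}\times\mathbb R^s\to\mathbb R^d\times\mathbb R^{4d}$ with the following properties. Write $v=(\xi,z)$ and*

$$\delta=(|u|^2+|z|^5)^{1/2},\qquad \sigma=\delta^{2/5},\qquad Z=\{v:\delta=0\}.$$

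1. *$H(v)-\xi$ is bounded, and $a(Z)=\mathbb R^d$.*
2. *Off $Z$, the map $v\mapsto(H(v),z)$ is $C^\infty$ and has invertible derivative.*
3. *Where $0<\delta\le1$, the inverse of this derivative has norm at most $C\sigma^{-C}$, and*

$$\|D^jH\|\le C\sigma^{5/2-j},\qquad j=1,2,3. \tag{3.2}$$

*Proof.* **Step 1: a coil.** Let $b$ be a large even integer and put $\Lambda=b^3$. To each coordinate of $a$ attach four coordinates $(\lambda_1,\theta_1,\lambda_2,\theta_2)$ of $u$. For $|u|\le\frac12$, define $\mathcal E(a,u)$ in each of these $d$ blocks as the point $(a',\zeta_1,\zeta_2)\in\mathbb R\times\mathbb C^2$ given by

$$a'=a-\frac{\theta_1}b-\frac{\theta_2}{b^2},\qquad \zeta_1=(1+\lambda_1)e^{i(ba'+\theta_1)},\qquad \zeta_2=(1+\lambda_2)e^{i(b^2a'+b\theta_1+\theta_2)}.$$

With suitable branches of the argument, its local inverse is

$$a=b^{-2}\arg\zeta_2,\quad \theta_1=\arg\zeta_1-ba',\quad \theta_2=\arg\zeta_2-b\arg\zeta_1,\quad \lambda_k=|\zeta_k|-1. \tag{3.3}$$

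Let $\varrho=3\sqrt d$, and let $U$ be the tube $\{(a,u):|u|\le\varrho\}$. We claim that there is a smooth isotopy $k_t$ of $\mathbb R^{5d}$, with $k_0=\mathrm{id}$, that is the identity outside $U$, commutes with translations of $a$ by $2\pi\mathbb Z^d$, and satisfies

$$k_1(a,2\varrho u/\Lambda)=\mathcal E(a,u)\qquad(|u|\le\tfrac12).$$

We obtain it by composing three isotopies.

The first is a shear. It translates $a$ by $t$ times a function of the other coordinates that is compactly supported in the open ball of radius $\varrho$. We choose this function to produce $a'$ on the small tube.

The second acts on $\mathbb R^{4d}$ alone and carries $2\varrho u/\Lambda$ to the point with blocks

$$\big((1+\lambda_1)e^{i\theta_1},\ (1+\lambda_2)e^{i(b\theta_1+\theta_2)}\big).$$

Both expressions are orientation-preserving embeddings of the closed ball $|u|\le\frac12$ into the open ball of radius $\varrho$. Any two such embeddings are related by a compactly supported isotopy of that open ball, by the disc theorem and isotopy extension [8, Ch. 8].

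The third must rotate each block by $\operatorname{diag}(e^{iba'},e^{ib^2a'})$. Since $b$ is even and $\pi_1(SO(4))=\mathbb Z/2$, this loop is null-homotopic. Hence there is a smooth periodic homotopy $O_t(a')\in SO(4d)$ from the identity to the required rotation. Use

$$(a',\zeta)\mapsto\big(a',O_{t\chi(|\zeta|)}(a')\zeta\big),$$

where $\chi$ is a smooth cutoff that equals $1$ on $[0,\frac52\sqrt d]$ and $0$ from $\varrho$ on. This map preserves $a'$ and $|\zeta|$, so it is a diffeomorphism. The claim follows.

**Step 2: iteration.** Put $h_t=k_t^{-1}$. Reparametrize time so that $h_t$ is constant near $t=0$ and $t=1$, and extend it constantly beyond these times. By periodicity, $h_t-\mathrm{id}$ and all its derivatives in time and space are bounded, and the same holds for the inverse maps.

Put $\Theta=\Lambda h_1$ and $U_n=\Theta^{-n}(U)$. Outside $U$, the map $\Theta$ is multiplication by $\Lambda$, so the closed sets $U_n$ decrease. On $U_1$ we have $\Theta(\mathcal E(a,u))=(\Lambda a,2\varrho u)$. By (3.3), $\|D\Theta\|\le C_d\,b$ on $U_1$, where $C_d$ depends only on $d$. Fix $b$ so large that

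$$\|D\Theta\|\le L:=b^{6/5}\quad\text{on }U_1. \tag{3.4}$$

Note that $\Lambda=L^{5/2}$.

Define $H_\tau=\mathrm{id}$ for $\tau\le0$, and

$$H_\tau=\Lambda^{-n}\,h_{\tau-n}\circ\Theta^n\qquad(n\le\tau\le n+1,\quad n=0,1,\dots). \tag{3.5}$$

This is a smooth family of diffeomorphisms, and $|H_\tau-H_n|\le C\Lambda^{-n}$ for $\tau\ge n$. It therefore converges uniformly to a map $H_\infty$ at bounded distance from the identity. The limit is onto, because any limit point of the bounded sequence $H_n^{-1}(p)$ is mapped to $p$.

If $\xi\notin U_n$, then $H_\tau(\xi)=H_n(\xi)$ for all $\tau\ge n$, and the $u$-component of this point has norm greater than $\varrho\Lambda^{-n}$. If $\xi$ lies in every $U_n$, the $u$-component of $H_\infty(\xi)$ is zero. Set

$$H(\xi,z)=H_{\tau(z)}(\xi),\qquad \tau(z)=-\log_L|z|,\qquad \tau(0)=\infty.$$

Then $Z=(\bigcap_nU_n)\times\{0\}$. Near a point $(\xi,0)\notin Z$, the map $H$ coincides with a fixed $H_n$. Properties 1 and 2 follow.

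**Step 3: estimates.** Suppose that $0<\delta\le1$, so that $\xi\in U_0$ and $\tau(z)\ge0$. Let $n$ be the largest integer with $\xi\in U_n$ and $n\le\tau(z)$. Either $\tau(z)<n+1$ or $\xi\notin U_{n+1}$. In both cases the formula (3.5), with this $n$, is valid near $v$. Consequently $|z|\le L^{-n}$ and $|u|\le\varrho\Lambda^{-n}$. Moreover, either $|z|>L^{-n-1}$ or $|u|>\varrho\Lambda^{-n-1}$. Thus

$$cL^{-n}\le\sigma\le CL^{-n}.$$

The points $\xi,\dots,\Theta^{n-1}\xi$ lie in $U_1$. Hence the quantities $d_{j,k}=\|D^j\Theta^k(\xi)\|$ satisfy $d_{1,k}\le L^k$ for $k\le n$. The chain rule gives, first for $j=2$ and then for $j=3$,

$$d_{j,k+1}\le L\,d_{j,k}+CL^{jk}\quad(k<n),\qquad\text{so}\qquad d_{j,k}\le CL^{jk}\quad(k\le n).$$

Derivatives of $\tau$ contribute to those of $H$ only when $n<\tau<n+1$, and there $\|D^j\tau\|\le CL^{jn}$. Therefore $\|D^jH\|\le C\Lambda^{-n}L^{jn}$, which is (3.2).

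Finally, $\|(D_\xi H)^{-1}\|\le C^{n+1}\le C\sigma^{-C}$, and $D_zH$ is bounded. This gives the bound on the inverse. ∎

**LEMMA 3.2.** *The function $\delta$ satisfies the bounds (3.2). Any continuous function $k$ that is $C^3$ off $Z$ and satisfies these bounds is $C^2$ everywhere. Its first two derivatives vanish on $Z$, and $D^2k$ is locally $\frac12$-Hölder.*

*Proof.* Since $|u|\le\sigma^{5/2}$ and $|z|\le\sigma$, we have $\|D^j(\delta^2)\|\le C\sigma^{5-j}$ for $j\le3$. This gives the first assertion, and also $|D\sigma|\le C$ where $0<\delta\le1$.

Work in a ball about a point of $Z$ on which $\delta\le1$. On this ball $\sigma$ is Lipschitz, since it is continuous and has bounded derivative wherever it is positive. If $v_0\in Z$ and $v=(\xi,z)$ has $z\ne0$, the segment between them meets $Z$ only at $v_0$. Integrating along it gives

$$|k(v)-k(v_0)|\le C|v-v_0|^{5/2}.$$

By continuity this holds for all $v$ in the ball. Hence $Dk=0$ on $Z$, and $|Dk(v)|\le C|v-v_0|^{3/2}$ throughout the ball. Thus $D^2k=0$ on $Z$, and $\|D^2k\|\le C\sigma^{1/2}$ throughout the ball.

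To compare $D^2k$ at $v$ and $v'$, integrate the bound on $D^3k$ if $|v-v'|\le c\sigma(v)$. Otherwise, use the bound on $D^2k$ at both points. In either case the difference is at most $C|v-v'|^{1/2}$. ∎

### 3.2 Prescribing the Hessian

*Proof.* [Theorem 3.1] Let $\ell$ be a Lipschitz constant of $g$, and use the norm $\|A\|=\sum_j\|A_j\|$. Multiply $A(x)$ by

$$\frac{c}{(1+|x|^2)(1+\|A(x)\|)}$$

with $c$ small. Then $\|A\|\le1$ and $A$ is uniformly continuous. Let $\omega$ be a continuous, nondecreasing, subadditive modulus of continuity for $A$, with $\omega(0)=0$. The choice of $c$ lets us make $\sup\omega$ as small as we wish.

**Step 1: smoothing.** Fix a smooth probability density $\psi$ supported in the unit ball, and write

$$k^{(t)}(a)=\int k(a+tx)\psi(x)\,dx.$$

Differentiating the kernel shows that, for $t>0$ and $j=1,2,3$, the derivatives in $(a,t)$ satisfy

$$\|D^jg^{(t)}\|\le Ct^{1-j},\qquad \|D^jA^{(t)}\|\le C\omega(t)t^{-j}. \tag{3.6}$$

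We also have $|\partial_tg^{(t)}|\le\ell$, $|g^{(t)}-g|\le\ell t$ and $\|A^{(t)}-A\|\le\omega(t)$.

From now on let $t=|z|+|z|^2$, and define

$$Q_j(a,z)=z^TA_j^{(t)}(a)z\quad(0\le j\le d),\qquad Q=(Q_1,\dots,Q_d).$$

Then $|Q|\le|z|^2$, and (3.6) gives

$$|\partial_aQ_j|\le C\omega(t),\qquad |z\cdot\partial_zQ_j-2Q_j|\le C\omega(t)|z|^2. \tag{3.7}$$

We take $\sup\omega$ small enough that $\|\partial_aQ\|\le\frac12$. For $0<|z|\le1$, (3.6) also gives

$$\begin{aligned}DQ_j&=(0,\,2A_j(a)z)+O(\omega(t)|z|),\\ D^2Q_j&=0\oplus2A_j(a)+O(\omega(t)),\\ D^3Q_j&=O(\omega(t)/|z|).\end{aligned} \tag{3.8}$$

Hence $Q_j$ is $C^2$ in $(a,z)$, with zero gradient and Hessian $0\oplus2A_j(a)$ at $z=0$.

Put $\bar\omega(q)=\omega(q+q^2+q^{5/2})$. For $z\ne0$, let $\mathcal G(a,z)$ be the closed convex hull of the gradients of $g$ at points within distance $2(t+|z|^{5/2})$ of $a$. At each such point $x$ we have $\|A^{(t)}(a)-A(x)\|\le3\bar\omega(|z|)$ and $A(x)[\nabla g(x)]\succeq0$. Consequently

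$$Q_0-y\cdot Q\ge-C\bar\omega(|z|)|z|^2\qquad\text{for all }y\in\mathcal G(a,z). \tag{3.9}$$

To absorb this error, define $\Omega$ by $\Omega(0)=\Omega'(0)=0$ and $\Omega''(q)=C_1\bar\omega(2q)$, where $C_1$ is a large constant. Both $\Omega(q)$ and $q\Omega'(q)$ are at least $C_1\bar\omega(q)q^2/8$. The function $\Omega(|z|)$ is $C^2$, and its gradient and Hessian vanish at $0$.

Now set

$$X=a+Q(a,z),\qquad T=g^{(\delta)}(a)+(\ell+1)\delta+Q_0(a,z)+\Omega(|z|), \tag{3.10}$$

with $g^{(0)}=g$. We first regard these as functions of independent variables $(a,u,z)$.

**Step 2: the lower bound on $T$.** For $z\ne0$, there is $y\in\mathcal G(a,z)$ with $g(a+Q)-g(a)=y\cdot Q$. To see this, integrate $\nabla g^{(t')}$ along the segment from $a$ to $a+Q$ and let $t'\to0$. By (3.9), if $C_1$ is large, then

$$T-g(X)\ge\delta. \tag{3.11}$$

For $z=0$ this inequality is immediate.

**Step 3: no critical points where $\delta>0$.** Let $\Gamma=(\Gamma_a,\Gamma_u,\Gamma_z)$ be the gradient of $\mu\cdot X+\kappa T$. We claim that

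$$\delta\,|(\mu,\kappa)|\le C(1+\delta)|\Gamma|. \tag{3.12}$$

By changing signs, assume $\kappa\ge0$. Put $y=\nabla g^{(\delta)}(a)$. Then

$$\Gamma_a=(I+\partial_aQ)^T\mu+\kappa(y+\partial_aQ_0),$$

so (3.7) gives

$$|\mu+\kappa y|\le2|\Gamma|+C\omega(t)\kappa. \tag{3.13}$$

The derivative of $g^{(\delta)}(a)+(\ell+1)\delta$ with respect to $\delta$ is at least $1$. If $|u|^2\ge|z|^5$, it follows that

$$u\cdot\Gamma_u\ge\kappa|u|^2/\delta\ge\kappa\delta/2.$$

Otherwise $\delta\le2|z|^{5/2}$, so $y\in\mathcal G(a,z)$, and $z\cdot\partial_z\delta=5|z|^5/(2\delta)\ge\delta$. Write $\mu=-\kappa y+(\mu+\kappa y)$. By (3.7), (3.9) and (3.13),

$$z\cdot\Gamma_z\ge\kappa\delta+\kappa\Big(|z|\Omega'(|z|)-C\bar\omega(|z|)|z|^2\Big)-C|z|^2|\Gamma|.$$

Here $C$ does not depend on $C_1$, so the middle term is nonnegative for large $C_1$. In both cases $\kappa\delta\le C(1+\delta)|\Gamma|$. Together with (3.13), this proves (3.12).

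**Step 4: flattening.** Substitute $(a,u)=H(\xi,z)$ in (3.10). Both $a$ and $\delta$ satisfy (3.2). By (3.6) and the chain rule, so does $g^{(\delta)}(a)$. Indeed, a term in its $j$-th derivative that contains an $i$-th derivative of the smoothed function is bounded by

$$C\delta^{1-i}\sigma^{5i/2-j}=C\sigma^{5/2-j}.$$

By Lemma 3.2, the functions $a$, $\delta$ and $g^{(\delta)}(a)$ are $C^2$, and their first two derivatives vanish on $Z$. Hence $(X,T)$ is $C^2$, and (3.8) gives property 3.

On $Z$ we have $(X,T)=(a,g(a))$. Property 1 therefore follows from (3.11) and $a(Z)=\mathbb R^d$. Property 2 follows from (3.12) and property 2 of Lemma 3.1.

Finally, if $(X,T)$ is bounded, then (3.11) bounds $u$ and $z$. Then $a=X-Q$ is bounded, and so is $\xi$. Thus $(X,T)$ is proper. ∎

### 3.3 Passing to General Regularizers

We reduce to the Lipschitz case by means of the gauge of the epigraph.

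*Proof.* [Theorem 2.1, sufficiency] Let $d=J+1$. By (2.4), a continuous representation of size $s$ gives matrices $B(p)[n]$ of size $s+2$, continuous in $p\in E$ and linear in $n$, such that

$$N_E(p)=\{n:B(p)[n]\succeq0\}.$$

The gauge $g_0(x)=\inf\{\lambda>0:x\in\lambda E\}$ is Lipschitz, and $E=\{g_0\le1\}$. Put

$$g=\max\{1,g_0\},\qquad p(x)=x/g(x)\in E,$$

$$\tilde A(x)[n]=B(p(x))[n]\ \oplus\ (g(x)-1)\big(n\cdot p(x)-1\big).$$

This is a continuous family of pencils of size $s+3$.

Suppose that $n=\nabla g(x)$ exists. If $g(x)=1$, then $x$ minimizes $g$, so $n=0$. If $g(x)>1$, then $n\cdot p(x)=1$ and $n\cdot p'\le g_0(p')\le1$ for all $p'\in E$, so $n\in N_E(p(x))$. In both cases $\tilde A(x)[n]\succeq0$.

Theorem 3.1 therefore provides $(X,T)$ in $5d+s+3=s+5J+8$ variables. Since $T\ge g(X)$, we have $T\ge1$ and $P:=X/T\in E$. Define $\varphi$ and $\rho$ by

$$P=(\varphi,P_d),\qquad \rho=P_d+T-1.$$

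Then $\rho\ge R(\varphi)$. Given $w\in K$, a point of $Z$ with $X=(w,R(w))$ has $T=1$, and it attains $\varphi=w$ and $\rho=R(w)$. This proves exactness.

If $(\varphi,\rho)$ is bounded, the inequalities $P_d\ge r(\varphi)$ and $T\ge1$ show that $P$ and $T$ are bounded. Then $X$ is bounded, and so is $v$. This proves properness.

Let $f$ be any $C^2$ loss, and put $e(w,t)=f(w)+t$. Then $F=G(X,T)$ with $G(x,t)=e(x/t)+t-1$. Writing $\nu=(\nabla f(\varphi),1)$, the gradient $(\mu,\kappa)$ of $G$ at $(X,T)$ satisfies

$$\mu=\nu/T\ne0,\qquad \kappa+\mu\cdot P=1. \tag{3.14}$$

By property 2 of Theorem 3.1, every critical point of $F$ lies in $Z$. There $P=p(X)$, and by (3.1) and (3.14) the Hessian of $F$ is a positive multiple of

$$0\oplus B(P)[-\nu/T]\oplus(1-T).$$

It is positive semidefinite exactly when $T=1$ and $-\nu\in N_E(P)$. By (2.4), this means that

$$\rho=R(\varphi),\qquad -\nabla f(\varphi)\in\partial R(\varphi). \tag{3.15}$$

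For convex $f$, these conditions say that $v$ is a global minimizer. ∎

### 3.4 Computational Complexity

*Proof.* [Theorem 2.2(b)] Use the continuous semialgebraic representation from the proof of part (a). The family $\tilde A$, rescaled as in Section 3.2, is semialgebraic and tends to zero at infinity. It is Hölder on the compactifying sphere by (F4), and hence on $\mathbb R^d$. We may therefore take $\omega(t)$ to be a small multiple of $\min\{1,t\}^\alpha$, with $0<\alpha\le\frac12$.

By (3.8), $D^2Q_j$ differs from its $\alpha$-Hölder value at $z=0$ by $O(|z|^\alpha)$, and its derivative is $O(|z|^{\alpha-1})$. The same is true of the Hessian of $\Omega(|z|)$. The last argument in the proof of Lemma 3.2, with $|z|$ in place of $\sigma$, shows that both are locally $\alpha$-Hölder. Hence so are the second derivatives of $\varphi$ and $\rho$.

Fix a sublevel set of $F$, which is compact. On its part where $\delta\ge1$, the norm of $\nabla F$ is bounded away from zero, so (2.3) holds there for large $C$. We may thus assume $\delta\le1$, and likewise $\eta\le1$.

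By (3.14), $|\mu|\ge c$. If $\delta>0$, then (3.12) and the inverse bound in Lemma 3.1 give $\delta\le C\sigma^{-C}\eta$. In all cases, therefore, $\sigma\le C\eta^{\gamma_1}$ for some $\gamma_1>0$.

The estimates of Section 3.2 give $(X,T)=(a,g(a))+O(\sigma^2)$ and $D(X,T)=O(\sigma)$, as well as

$$\nabla^2F=0\oplus2\Big(\kappa\tilde A_0(a)+\sum_j\mu_j\tilde A_j(a)\Big)+O(\sigma^\alpha).$$

Let $p=p(a)$, so that $P=p+O(\sigma^2)$. The rescaling factor of $\tilde A$ is bounded below on bounded sets. Reading off the two blocks and using (3.14), we obtain

$$\lambda_{\min}\big(B(p)[-\nu]\big)\ge-C(\eta+\sigma^\alpha),\qquad g(a)-1\le C(\eta+\sigma^\alpha). \tag{3.16}$$

Let $w^*$ solve (2.1), and put $p^*=(w^*,R(w^*))$. Choose a closed ball $\mathcal B$ that contains $p^*$ and all values of $p$ and $\nu$ that occur. On $(E\cap\mathcal B)\times\mathcal B$, the function

$$\Delta(p,\nu)=\max_{p'\in E\cap\mathcal B}\nu\cdot(p-p')$$

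is continuous and semialgebraic, and it vanishes when $B(p)[-\nu]\succeq0$. By (F4) and (3.16), $\Delta(p,\nu)$ is at most a constant times a positive power of $\eta$. Convexity gives

$$F(v)-\min F\le\nu\cdot(P-p^*)+T-1\le\Delta(p,\nu)+g(a)-1+C\sigma^2,$$

and (2.3) follows. ∎

Suppose in addition that $\nabla^2f$ is locally Lipschitz. By Taylor's theorem, either a gradient step or a step along a direction of most negative curvature lowers $F$ by at least $c\min\{1,\eta\}^{1+2/\alpha}$. By (2.3), the number of such steps needed to reach accuracy $\epsilon$ is polynomial in $1/\epsilon$. The exponent and the constants depend on the problem.

## 4 Examples

The criterion applies to ordinary convex programs, even when the gradients of the active constraints are linearly dependent and the data are only once differentiable.

**COROLLARY 4.1.** *Let $r=\max_ir_i$ and $K=\{w:h_k(w)\le0\text{ for all }k\}$, where the $r_i$ and $h_k$ are finitely many differentiable convex functions on $\mathbb R^J$. If some point satisfies all the constraints strictly, then $R$ has a benign reformulation.*

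*Proof.* The subdifferential is

$$\partial R(w)=\operatorname{conv}\{\nabla r_i(w):r_i(w)=r(w)\}+\operatorname{cone}\{\nabla h_k(w):h_k(w)=0\}.$$

This polyhedron has a bounded number of generators, so it is described by a diagonal pencil of bounded size. By (F1), the pencil can be chosen as a semialgebraic function of the values and gradients of the $r_i$ and $h_k$. These are continuous in $w$. Now apply (F2), Lemma 2.2 and Theorem 2.1. ∎

**COROLLARY 4.2.** *Let $K$ be compact. Suppose that near each point of $K$, the function $R$ agrees with some function of the form $r'+\iota_{K'}$ that has a benign reformulation. Then $R$ has a benign reformulation.*

*Proof.* Multiply finitely many local continuous representations by a subordinate partition of unity, and take their direct sum. ∎

Table 1 lists further consequences.

**Table 1:** Existence of benign reformulations.

| Regularizer or constraint | Representation size | Variables that suffice |
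|---|---|---|
| Differentiable convex $r$, with $K=\mathbb R^J$ | $2J$ | $7J+8$ |
| Convex body with $C^1$ boundary, with $r=0$ | $4J+2$ | $9J+10$ |
| Norm whose dual ball is a spectrahedron of size $s$ | $s+1$ | $s+5J+9$ |
| $\lVert w\rVert_1+\lVert w\rVert_2$ on $\mathbb R^2$ | none exists | no number suffices |
| Exponential cone, with $r=0$ | none exists | no number suffices |

In the first row, the pencil encodes $y=\nabla r(w)$. In the second, the normal cone is $\{0\}$ in the interior and a continuously varying ray on the boundary, which gives two layers of size $2J+1$. In the third, we append the inequality $y\cdot w\ge R(w)$ to the description of the dual ball.

In the fourth row, $\partial R(0)$ is a square with rounded corners. It has non-exposed faces, whereas every face of a spectrahedron is exposed [15]. In the last row, the normal cone at the origin is not semialgebraic.

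## 5 Extensions

The derivation of (3.15) did not use convexity of the loss. For any $C^2$ loss, the second-order critical points of our reformulation therefore map onto the stationary points of (2.1).

The sufficiency also extends to non-convex regularizers. Let $g$ be Lipschitz, and suppose that its Clarke subdifferentials have a continuous representation of size $s$. Theorem 3.1 gives an exact proper $C^2$ reformulation $f(X)+T$ in $5d+s$ variables. By (3.1), its second-order critical points map onto the Clarke stationary points of $f+g$. We do not claim a converse in this setting.

For a constraint alone, the penalty $\rho$ can be omitted at the cost of properness. Suppose that the normal cones of $K$ have a continuous representation, and let $\varphi:\mathbb R^m\to K$ be the surjection of Section 3.3. Repeat the final computation there for $f\circ\varphi$, now with $\nu=(\nabla f(\varphi),0)$. At a second-order critical point, either $\nu=0$ or $B(P)[-\nu]\succeq0$. In both cases $-\nabla f(\varphi)\in N_K(\varphi)$. Thus $\varphi$ is a $C^2$ lift with the "2 ⇒ 1" property of [12].

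## 6 Conclusions

We have shown that a finite convex regularizer with a closed convex constraint has a benign $C^2$ reformulation exactly when its subdifferentials are given by a continuously varying linear matrix inequality. For semialgebraic problems, the largest size needed to describe a subdifferential decides existence and determines the number of variables up to a factor of order $J$. The example $|w|+|w|^{4/3}$ shows that reformulations of class $C^3$ face further obstructions. Characterizing those reformulations, and treating regularizers with infinite slope on the boundary of their domain, remain open problems.
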